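# The Radiation Condition of Kernel-Learned PDE Solution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of PDE solution operators introduced by Hu and Ortega can be trained on an unbounded domain, although its loss contains no condition at infinity. The condition that it imposes implicitly is identified for the Helmholtz equation outside an arbitrary smooth obstacle. For radial kernels of finite smoothness, the estimator converges, uniformly over the inputs, to the solution operator that minimizes a weighted far-field energy. The weight is an explicit function of the tails of the sampling measure. A rate is obtained for polynomial tails. For exponential-type tails, convergence holds for every vanishing regularization parameter, including zero.

In the presence of an obstacle, the learned Green's function determines the shape of the tails, and it is symmetric only when they are isotropic. It is then the mean of the outgoing and incoming Green's functions. A phase modulation of the kernel, followed by an explicit rescaling of the kernel basis, recovers the outgoing operator. The Gaussian kernel behaves differently: away from interior eigenvalues, its scattered field converges to minus the incident wave.

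## 1. Introduction

A wave problem on an unbounded domain is not determined by its equation and its boundary data. Consider

$$
\mathcal Lu:=-\Delta u-\omega^2u=f\ \text{ in } D,\qquad u=g\ \text{ on }\partial D, \tag{1.1}
$$

where $\omega>0$ and $D$ is the exterior of a bounded obstacle. The homogeneous problem has an infinite-dimensional space of solutions that tend to zero at infinity, so (1.1) has infinitely many Green's functions. The physical one is singled out by Sommerfeld's radiation condition.

Hu and Ortega [12] approximate the map $h=(f,g)\mapsto u$ by kernel ridge regression on the residual at points $X_1,\dots,X_N$ drawn from a probability measure $\mu$. Their estimator has the form

$$\widehat{\mathcal T}_{\lambda,N}h=\sum_{i=1}^N h(X_i)\psi_i ,$$

and they interpret the kernel basis $(\psi_i)$ as an approximation of the Green's function. Their framework explicitly admits unbounded domains, but nothing in their loss refers to infinity. *We ask which of the Green's functions of (1.1), if any, this estimator learns.*

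### 1.1. Literature review

The rates in [12] assume a source condition, which places the solution in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. The collocation estimates in [10, 2] also assume that the solution lies in the RKHS, and they concern bounded domains. Bona-Pellissier, Meanti, Santacesaria and Rosasco [4] prove consistency for solutions outside the RKHS, on compact domains. When an equation has several solutions, classical regularization theory [9] identifies the Tikhonov limit as the solution of least norm.

These results do not apply to (1.1). By Rellich's lemma, a radiating input has no square-integrable solution, so every candidate has infinite norm for the usual kernels. One special case is elementary. With Lebesgue measure and an $L^2$ penalty, Tikhonov regularization gives

$$(\mathcal L^2+\lambda)^{-1}\mathcal L=\tfrac12(\mathcal L-i\sqrt\lambda)^{-1}+\tfrac12(\mathcal L+i\sqrt\lambda)^{-1},$$

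and the limiting absorption principle yields the mean of the outgoing and incoming resolvents. This factorization is lost when the residual is weighted by a probability density, and we shall see that its conclusion is then false in general.

Existing solvers supply the radiation condition explicitly, through absorbing layers [3], constrained network ansätze [16], or outgoing fundamental solutions [11]. The closest precursor of our work is that of Ciraolo, Gargano and Sciacca [7, 6]. They minimize an integrated Sommerfeld defect over exact solutions in a large ball and prove convergence to the outgoing solution. Their functional is designed to produce that limit. Here the functional is a standard kernel norm, the equation is sampled at random, and the limit has to be found. Finally, Abedi, Pardo and Alkhalifah [1] point out that minus the incident field is a spurious zero of the residual loss of neural scattering solvers. We prove that the Gaussian kernel selects this solution.

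### 1.2. Main results

Far from the obstacle, solutions behave like $r^{-(d-1)/2}\big(a_+(\theta)e^{i\omega r}+a_-(\theta)e^{-i\omega r}\big)$, where $x=r\theta$. Sommerfeld's condition is $a_-=0$. Our contributions are as follows.

1. In Section 2 we read off from the tails of $\mu$ a positive function $\ell(\theta)$, its *reach*. We then construct the solution operator $\mathcal T^\ell$ that minimizes $\int\ell\,(|a_+|^2+|a_-|^2)\,d\theta$. It is characterized by the condition
$$\ell a_++S(\ell a_-)=0,$$
where $S$ is the scattering matrix of the obstacle.

2. In Section 3 we prove that $\widehat{\mathcal T}_{\lambda,N}\to\mathcal T^\ell$ in operator norm for radial kernels of finite smoothness, such as the Matérn and Wendland kernels (Theorem 3.5). The limit depends on neither the smoothness nor the bandwidth. If the sampling density decays like $r^{-p}$, the error is, with probability at least $1-\delta$, at most
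$$C\Big(\lambda^{1/(2p+4)}+\sqrt{\log(1/(\lambda\delta))/(N\lambda)}\Big).$$
For exponential-type tails, including Gaussian sampling, every sequence $\lambda_N\to0$ gives convergence.

3. In Section 4 we show that an obstacle makes $\ell$ identifiable, up to scale, from the limit, and that reciprocity then holds only for constant $\ell$ (Theorem 4.1). We construct a kernel basis that learns the outgoing operator (Corollary 4.2), and we determine the limit for the Gaussian kernel on plane-wave data (Theorem 4.3).

## 2. Methodology

### 2.1. Problem formulation

Let $d\ge2$. Let $\mathcal O\subset\mathbb R^d$ be a bounded open set with smooth boundary, possibly empty, such that $D=\mathbb R^d\setminus\overline{\mathcal O}$ is connected. Fix a ball $B_{r_0}\supset\overline{\mathcal O}$ centered at the origin, as large as desired, and put $D_0=D\cap B_{r_0}$. The unit sphere is $\mathbb S$. Functions are complex valued, and inner products are linear in the first argument.

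Following [12], we regard $h=(f,g)$ as one function on $\overline D$, and we set $Pu=\mathcal Lu$ in $D$ and $Pu=u$ on $\partial D$. The points $X_i$ are i.i.d. with law

$$\mu=\rho\,dx|_D+\rho_\partial\,dS|_{\partial D},$$

where $\rho$ and $\rho_\partial$ are positive and continuous on $\overline D$ and $\partial D$, respectively. We write $\|\cdot\|_\mu$ and $\|\cdot\|_N$ for the $L^2$ norms of $\mu$ and of the empirical measure. The **empirical estimator** is

$$
\widehat{\mathcal T}_{\lambda,N}h=\operatorname*{arg\,min}_{u\in\mathcal H_K}\ \|Pu-h\|_N^2+\lambda\|u\|_K^2. \tag{2.1}
$$

Replacing $\|\cdot\|_N$ by $\|\cdot\|_\mu$ gives the **statistical estimator** $\mathcal T_\lambda$. For $\lambda=0$, (2.1) means the interpolant of least norm. It exists almost surely for the kernels below, since the functionals $u\mapsto Pu(X_i)$ at distinct points are linearly independent.

**Assumption 2.1 (Kernel).** Let $\Phi(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}\,W(|\xi|^2)^{-1}d\xi$, where $W\in C^1[0,\infty)$ and $W(s)\asymp(1+s)^m$ for a real $m>2+d/2$. The kernel is

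$$K(x,y)=e^{i\kappa\tilde r(x)}\,\Phi(x-y)\,e^{-i\kappa\tilde r(y)},$$

where $\kappa\in\mathbb R$ and $\tilde r$ is a smooth real function equal to $|x|$ outside $B_{r_0}$.

Ordinary radial kernels correspond to $\kappa=0$. The modulation is needed only in Section 4.2. We have $\mathcal H_K=H^m(\mathbb R^d)$ with equivalent norms, and

$$\langle v,u\rangle_K=\int v\,\overline{Mu},\qquad M=e^{i\kappa\tilde r}\,W(-\Delta)\,e^{-i\kappa\tilde r}.$$

We put $w_\pm=W((\omega\mp\kappa)^2)$.

**Assumption 2.2 (Tails).** One of the following holds, uniformly in $\theta\in\mathbb S$, as $r\to\infty$.

- **(P)** $\rho(r\theta)=\ell(\theta)^{p+2}r^{-p}(1+O(1/r))$, with $p>d$ and $\ell$ smooth and positive.
- **(E)** $r^{-\beta}\log\rho(r\theta)\to-\ell(\theta)^{-\beta}$, with $\beta>0$ and $\ell$ continuous and positive.

We call $\ell$ the **reach** of $\mu$. For example, a Gaussian density with covariance $\Sigma$ satisfies (E) with $\beta=2$ and $\ell(\theta)=(\theta^\top\Sigma^{-1}\theta/2)^{-1/2}$.

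Let $\mathcal G=H^{m-2}(D)\times H^{m-1/2}(\partial D)$. Then $P:\mathcal H_K\to\mathcal G$ is bounded and $\sup|h|\le C\|h\|_{\mathcal G}$. Our input class is

$$\mathcal F=\{h\in\mathcal G:\ \|h\|_{\mathcal G}\le1,\ f=0\text{ outside }B_{r_0}\},$$

and operators are compared in the norm $\|\mathcal A\|_{\mathcal F}=\sup_{h\in\mathcal F}\|\mathcal Ah\|_{L^2(D_0)}$.

### 2.2. Waves and the scattering matrix

Put $E_\pm=r^{-(d-1)/2}e^{\pm i\omega r}$ and $v_\theta(x)=e^{i\omega\theta\cdot x}$. Fix a smooth radial function $0\le\zeta\le1$ that vanishes for $r\le2r_0$ and equals one for $r\ge3r_0$.

We call $U\in H^2_{\rm loc}(\overline D)$ a **wave with amplitudes** $a_\pm\in C^\infty(\mathbb S)$ if $\mathcal LU=0$ for $r>r_0$ and the remainder

$$U^\circ=U-\zeta\,(a_+E_++a_-E_-)$$

satisfies $|\partial^\alpha U^\circ|\le C_\alpha r^{-(d+1)/2}$ on $r\ge2r_0$ for all $\alpha$. We use the following standard facts of scattering theory; see [8, Chapters 2–3], [13, Chapter 9] and [14].

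**(S1)** Let $j\ge2$ and $h\in H^{j-2}(D)\times H^{j-1/2}(\partial D)$, with $f=0$ outside $B_{r_0}$. There is exactly one wave $\mathcal T^{\rm out}h$ that solves (1.1) with $a_-=0$. Denote its amplitude $a_+$ by $Fh$. Its $H^j(D\cap B_{3r_0})$ norm, the $C^l$ norms of $Fh$, and the constants $C_\alpha$ are bounded by multiples of the norm of $h$. If $Fh=0$, the wave vanishes for $r>r_0$.

**(S2)** For $b\in C^\infty(\mathbb S)$ there is exactly one wave $Zb$ with $PZb=0$ and $a_-=b$. It is a superposition of plane waves together with their scattered fields. This construction extends to $b\in L^2(\mathbb S)$ and gives a bounded injective map $Z:L^2(\mathbb S)\to L^2(D_0)$. The amplitude $a_+$ of $Zb$ is

$$Sb(\theta)=e^{-i\pi(d-1)/2}\,b(-\theta)+\int_{\mathbb S}A(\theta,\theta')b(\theta')\,d\theta'.$$

The operator $S$ is unitary on $L^2(\mathbb S)$, the kernel $A$ is real analytic, and $A(\cdot,\theta')$ is a nonzero constant multiple of $F(0,v_{-\theta'})$.

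**(S3)** Two waves $U,U'$ that vanish on $\partial D$ satisfy

$$\int_D\big(\mathcal LU\,\overline{U'}-U\,\overline{\mathcal LU'}\big)=-2i\omega\big(\langle a_+,a'_+\rangle-\langle a_-,a'_-\rangle\big).$$

The waves that solve (1.1) are therefore $\mathcal T^{\rm out}h+Zb$, with amplitudes $(Fh+Sb,\,b)$. In particular, the incoming solution is

$$\mathcal T^{\rm in}h:=\overline{\mathcal T^{\rm out}\bar h}=\mathcal T^{\rm out}h-ZS^*Fh. \tag{2.2}$$

### 2.3. From far-field energies to solution operators

**Proposition 2.3.** *Let $c=(c_+,c_-)$ be positive continuous functions on $\mathbb S$. Among the pairs $(a_+,a_-)=(Fh+Sb,b)$ with $b\in L^2(\mathbb S)$, the energy $\int(c_+|a_+|^2+c_-|a_-|^2)\,d\theta$ has a unique minimizer. It is characterized by*

$$c_+a_++S(c_-a_-)=0, \tag{2.3}$$

*and the corresponding solution of (1.1) is*

$$\mathcal T^ch:=\mathcal T^{\rm out}h-Z\,(S^*c_+S+c_-)^{-1}S^*c_+Fh. \tag{2.4}$$

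*The map $c\mapsto\mathcal T^c$ is continuous from the uniform norm to $\|\cdot\|_{\mathcal F}$. If $c$ is smooth, then $\mathcal T^ch$ is a wave, with bounds uniform over $h\in\mathcal F$.*

*Proof.* The energy is a coercive quadratic function of $b$, with normal equation $S^*c_+(Fh+Sb)+c_-b=0$. This gives (2.3), (2.4) and the continuity. For smooth $c$, (S2) shows that $S^*c_+S+c_-$ is multiplication by $c_+(-\theta)+c_-(\theta)$ plus an operator with smooth kernel. Hence $\|b\|_{C^l}\le C_l(\|Fh\|_{C^l}+\|b\|_{L^2})$ for every $l$. ∎

Multiplying $c_+$ and $c_-$ by the same constant does not change $\mathcal T^c$. We abbreviate $\mathcal T^{(\ell,\ell)}$ to $\mathcal T^\ell$.

## 3. Approximation and estimation errors

The loss enforces the equation up to a distance of order $R\,\ell(\theta)$ in direction $\theta$, for a large scale $R$. Carrying a wave that far costs a squared kernel norm proportional to $R$ times its weighted far-field energy. We make this precise by truncating $\mathcal T^ch$ and showing that the truncation nearly satisfies the optimality condition of (2.1).

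For small $\tau>0$, define

$$R(\tau)=\begin{cases}\tau^{-1/(p+2)}&\text{under (P)},\\ (\log(1/\tau))^{1/\beta}&\text{under (E)},\end{cases}\qquad \|v\|_\tau^2=\tau^{-1}\|Pv\|_\mu^2+\|v\|_K^2.$$

We write $t=r/R$. Under (E), for each $\epsilon\in(0,1)$ there is $\eta\in(0,1)$ such that, for small $\tau$ and $R=R(\tau)$,

$$\rho\ge\tau^{1-\eta}\ \text{ on }\{t\le(1-\epsilon)\ell\},\qquad \mu\{t>(1+\epsilon)\ell\}\le\tau^{1+\eta}. \tag{3.1}$$

Both bounds follow from $\rho=\exp(-(1+o(1))(r/\ell)^\beta)$ and $\tau=e^{-R^\beta}$. Finally, fix a smooth function $\chi(t)$ that equals one near zero and vanishes for $t\ge\frac12\min\ell$, and put $\chi_R=\chi(r/R)$.

### 3.1. Sampling and stability

The first lemma is a standard consequence of Bernstein's inequality for operators. Its proof is in the supplement.

**Lemma 3.1.** *Let $\mathcal E$ be a separable Hilbert space of measurable functions on $\overline D$. Put $|||e|||^2=\|e\|_\mu^2+\tau\|e\|_{\mathcal E}^2$, and suppose that $\sup|e|^2\le\Lambda|||e|||^2$ on $\mathcal E$. For $0<\varepsilon\le\frac12$, with probability at least $1-8(\Lambda+1)e^{-N\varepsilon^2/(5\Lambda)}$, all $e,e'\in\mathcal E$ satisfy*

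$$|\langle e,e'\rangle_N-\langle e,e'\rangle_\mu|\le\varepsilon\,|||e|||\,|||e'|||,\qquad \|e\|_\mu^2\le2\|e\|_N^2+\tau\|e\|_{\mathcal E}^2.$$

For $\mathcal E=\mathcal G$ we may take $\Lambda=C/\tau$. On the resulting event,

$$\|v\|_\tau^2\le C\big(\tau^{-1}\|Pv\|_N^2+\|v\|_K^2\big),\qquad v\in\mathcal H_K. \tag{3.2}$$

The residual alone cannot control $v$, because of the homogeneous solutions. Together with the penalty, it does.

**Lemma 3.2 (Stability).** *For small $\tau$ and all $v\in\mathcal H_K$,*

$$\|v\|_{L^2(D_0)}\le CR(\tau)^{-1/2}\|v\|_\tau .$$

*Proof.* Normalize $\|v\|_{L^2(D_0)}=1$ and let $y=\mathcal T^{\rm out}(\mathbf 1_{D_0}\bar v,0)$. Green's formula, with $\nu$ the outward normal of $D$, gives

$$1=\int_D\chi_R\,y\,\mathcal Lv-\int_Dv\,[\mathcal L,\chi_R]y-\int_{\partial D}v\,\partial_\nu y.$$

By (S1) with $j=2$, the function $y$ is bounded in $H^2(D\cap B_{3r_0})$, and $|y|+|\nabla y|\le Cr^{-(d-1)/2}$ for $r\ge2r_0$. Consequently

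$$\int_D\chi_R^2|y|^2\rho^{-1}\le\frac C{\tau R},\qquad \|[\mathcal L,\chi_R]y\|_{L^2}\le CR^{-1/2},\qquad \|\partial_\nu y\|_{L^2(\partial D)}\le C.$$

Indeed, the first integral is $O(R^{p+1})$ under (P) and $O(R\tau^{\eta-1})$ under (E). The Cauchy–Schwarz inequality and $\tau R\le1$ finish the proof. ∎

### 3.2. Truncated waves and a duality identity

Let $\mathscr S$ be the class of smooth functions $G$ on $(0,\infty)\times\mathbb S$ such that

$$|(t\partial_t)^j\nabla_\theta^lG|\le C_{jln}(1+t)^{-n}\quad\text{for all }j,l,n.$$

A **profile of order** $q\ge1$ is a nonnegative $\phi\in\mathscr S$ with $t^{-q}(\phi-\chi)\in\mathscr S$. For a pair $G=(G_+,G_-)$ in $\mathscr S$, set

$$[G]_R=\zeta\sum_\pm G_\pm(r/R,\theta)\,E_\pm .$$

Products and the signs $\pm$, $\mp$ inside brackets are taken componentwise. Polar coordinates give

$$\|[G]_R\|_{L^2}^2\le2R\sum_\pm\iint|G_\pm|^2\,dt\,d\theta,\qquad \|[G]_R\|_K^2\le C_GR. \tag{3.3}$$

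The **truncation** of a wave $U$ by profiles $\phi=(\phi_+,\phi_-)$ is

$$U_R=[a\phi]_R+\chi_RU^\circ .$$

We take $R$ so large that $\chi_R=1$ on $B_{3r_0}$. Then $U_R=U$ for $r\le2r_0$.

**Lemma 3.3.** *(i) For pairs $G$ in $\mathscr S$, we have $\|M[G]_R-[wG]_R\|_{L^2}\le C_G$.*

*(ii) If $\phi_\pm$ have order $q$, then*

$$\mathcal LU_R=\mathcal LU+R^{-1}[\mp2i\omega\,a\,\partial_t\phi]_R+e_R,$$

*where $e_R=0$ for $r\le2r_0$ and $|e_R|\le C_nr^{-(d+3)/2}\,t^q(1+t)^{-n}$ for every $n$.*

*Proof.* Put $Q=\Delta_{\mathbb S}-(d-1)(d-3)/4$. For real $s$ and any function $H(r,\theta)$,

$$(\Delta+s^2)\big(Hr^{-\frac{d-1}2}e^{isr}\big)=r^{-\frac{d-1}2}e^{isr}\big(2is\,\partial_rH+\partial_r^2H+r^{-2}QH\big). \tag{3.4}$$

(i) Let $Y=e^{-i\kappa r}\zeta G_\pm E_\pm$ and $s=\pm\omega-\kappa$. Since $\partial_r=r^{-1}t\partial_t$, every derivative of $(\Delta+s^2)Y$ is $O(r^{-(d+1)/2})$, uniformly in $R$, and is supported in $r\ge2r_0$. Moreover $|W(\sigma)-W(s^2)|\le C|\sigma-s^2|(1+\sigma)^m$ for $\sigma\ge0$. By Plancherel's theorem,

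$$\|(W(-\Delta)-w_\pm)Y\|_{L^2}\le C\|(\Delta+s^2)Y\|_{H^{2m}}\le C_G .$$

(ii) For $r\ge3r_0$, (3.4) gives $\mathcal LU^\circ=r^{-2}\sum_\pm E_\pm Qa_\pm$, and hence

$$e_R=-r^{-2}\sum_\pm E_\pm\Big(a_\pm t^2\partial_t^2\phi_\pm+Q\big(a_\pm(\phi_\pm-\chi)\big)\Big)+[\mathcal L,\chi_R]U^\circ .$$

The sum obeys the bound by the definition of a profile. The commutator is $O(R^{-1}r^{-(d+1)/2})$ and is supported where $t\asymp1$. For $2r_0\le r\le3r_0$, the difference $U_R-U$ with its derivatives, and also $R^{-1}\partial_t\phi_\pm$, are $O(R^{-q})$. ∎

The next proposition is the main step. It uses (2.3) to produce a global homogeneous solution, which acts as a Lagrange multiplier for the PDE. Given profiles $\phi_\pm$, put

$$c_\pm=w_\pm\int_0^\infty\phi_\pm\,dt,\qquad \phi^*_\pm(t,\theta)=\frac{w_\pm}{c_\pm}\int_t^\infty\phi_\pm(s,\theta)\,ds. \tag{3.5}$$

The functions $c_\pm$ are smooth and positive, and $\phi_\pm^*$ are profiles of order one.

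**Proposition 3.4 (Duality).** *Let $h\in\mathcal F$, let $c$ be given by (3.5), and let $U=\mathcal T^ch$ have amplitudes $a_\pm$. Extend $U$ into $\mathcal O$ by a bounded $H^m$ extension operator. Let $U_R$ be its truncation by $\phi$, and let $z_R$ be the truncation of $z=Z(-\frac i{2\omega}c_-a_-)$ by $\phi^*$. Then*

$$z_R=\big[\pm\tfrac i{2\omega}\,c\,a\,\phi^*\big]_R+\chi_Rz^\circ, \tag{3.6}$$

*and for all $v\in\mathcal H_K$, with $C$ independent of $R$ and $h$,*

$$\Big|\langle v,U_R\rangle_K+R\int_D\mathcal Lv\;\overline{z_R}\Big|\le C\big(\|v\|_K+R\|v\|_{L^2(\partial D)}\big). \tag{3.7}$$

*Proof.* By (2.3), the outgoing amplitude of $z$ is $-\frac i{2\omega}S(c_-a_-)=\frac i{2\omega}c_+a_+$. This proves (3.6).

Since $\mathcal Lz=0$ and $c\,\partial_t\phi^*=-w\phi$, Lemma 3.3(ii) with $q=1$ gives

$$R\,\mathcal Lz_R=-[wa\phi]_R+O\big(r^{-(d+1)/2}\mathbf 1_{r\ge2r_0}\big).$$

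The last term is bounded in $L^2$. Also $\|\chi_RU^\circ\|_K\le C$. Lemma 3.3(i) therefore yields

$$\langle v,U_R\rangle_K=\int v\,\overline{[wa\phi]_R}+O(\|v\|_K)=-R\int_Dv\,\overline{\mathcal Lz_R}+O(\|v\|_K).$$

Near $\partial D$ we have $z_R=z$, and $z$ vanishes on $\partial D$. Hence

$$\int_Dv\,\overline{\mathcal Lz_R}=\int_D\mathcal Lv\,\overline{z_R}-\int_{\partial D}v\,\partial_\nu\bar z,$$

which proves (3.7). ∎

### 3.3. Uniform convergence of the learned operator

**Theorem 3.5 (The learned radiation condition).** *Suppose that Assumptions 2.1 and 2.2 hold. Put*

$$c_\pm=w_\pm^{\gamma}\,\ell,\qquad \gamma=\frac{p+1}{p+2}\ \text{ under (P)},\qquad \gamma=1\ \text{ under (E)}.$$

*In particular, $\mathcal T^c=\mathcal T^\ell$ when $\kappa=0$.*

*(i) Under (P) there are $C,\lambda_0>0$ with the following property. If $0<\lambda\le\lambda_0$, $0<\delta<1$ and $N\lambda\ge C\log(1/(\lambda\delta))$, then with probability at least $1-\delta$,*

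$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T^c\|_{\mathcal F}\le C\lambda^{1/(2p+4)}+C\sqrt{\frac{\log(1/(\lambda\delta))}{N\lambda}} .$$

*(ii) Under (E), for every sequence $\lambda_N\ge0$ tending to zero, $\|\widehat{\mathcal T}_{\lambda_N,N}-\mathcal T^c\|_{\mathcal F}\to0$ in probability.*

All constants and events in the proof are independent of $h\in\mathcal F$.

*Proof of (i).* Take $\tau=\lambda=R^{-p-2}$.

**Choice of profiles.** Let $K_\gamma$ be the modified Bessel function, and let $\phi_0$ be the multiple of

$$s^{(p+1)/2}K_\gamma\Big(\tfrac2{p+2}s^{(p+2)/2}\Big)$$

with $\phi_0(0)=1$. It is positive, solves $(s^{-p}\phi_0')'=\phi_0$, and decays exponentially together with its derivatives. It has the form $H_1(s^{p+2})+s^{p+1}H_2(s^{p+2})$ with $H_1,H_2$ entire. Hence

$$\phi_\pm(t,\theta)=\phi_0\big(t/s_\pm(\theta)\big),\qquad s_\pm=(4\omega^2/w_\pm)^{1/(p+2)}\,\ell,$$

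are profiles of order $p+1$. The weights (3.5) equal $w_\pm^\gamma\ell$ up to a common constant, so we may use them as $c_\pm$. Integrating the differential equation from $t$ to $\infty$ gives

$$4\omega^2\ell^{p+2}\,t^{-p}\,\partial_t\phi_\pm=-c_\pm\phi_\pm^* . \tag{3.8}$$

**Approximation error.** Take $U_R$ and $z_R$ from Proposition 3.4. By Lemma 3.3(ii), (P) and (3.8),

$$\lambda^{-1}\rho\,(\mathcal LU_R-f)=\big(1+O(1/r)\big)\,R\big[\pm\tfrac i{2\omega}ca\phi^*\big]_R+R^{p+2}\rho\,e_R .$$

Because the profiles have order $p+1$, the last term is $O(Rr^{-(d+1)/2}(1+t)^{-n})$. Comparing with (3.6), we find that

$$y:=\lambda^{-1}\rho\,(\mathcal LU_R-f)-Rz_R$$

satisfies $|y|\le C_nR(1+r)^{-(d+1)/2}(1+t)^{-n}$ on $D$. Thus, for large $n$,

$$\lambda\int_D\frac{|y|^2}\rho\le CR^{-p}\int_0^\infty\frac{(1+r)^{p-2}}{(1+r/R)^{2n}}\,dr\le\frac CR. \tag{3.9}$$

Let $u_\lambda=\mathcal T_\lambda h$ and $v=U_R-u_\lambda$. We use the optimality condition of $u_\lambda$ and the fact that $U_R=g$ on $\partial D$:

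$$\|v\|_\lambda^2=\lambda^{-1}\langle Pv,PU_R-h\rangle_\mu+\langle v,U_R\rangle_K=\int_D\mathcal Lv\,\bar y+R\int_D\mathcal Lv\,\overline{z_R}+\langle v,U_R\rangle_K .$$

By (3.9) and (3.7), the right side is at most $C(R^{-1/2}+1+R\lambda^{1/2})\|v\|_\lambda$. Hence $\|v\|_\lambda\le C$. Since $U_R=\mathcal T^ch$ on $D_0$, Lemma 3.2 gives

$$\|\mathcal T_\lambda-\mathcal T^c\|_{\mathcal F}\le CR^{-1/2}=C\lambda^{1/(2p+4)}.$$

**Estimation error.** The computation in (3.9) also gives

$$\lambda^{-1}\|PU_R-h\|_\mu^2=\lambda\int_D|y+Rz_R|^2\rho^{-1}\le CR,$$

and $\|U_R\|_K^2\le CR$ by (3.3). By minimality of $u_\lambda$, the residual $e=Pu_\lambda-h$ satisfies

$$\|e\|_\mu^2+\lambda\|e\|_{\mathcal G}^2\le C\lambda R.$$

Apply Lemma 3.1 with $\mathcal E=\mathcal G$, $\Lambda=C/\lambda$ and $\varepsilon^2=5\Lambda N^{-1}\log(8(\Lambda+1)/\delta)$. The condition on $N\lambda$ ensures $\varepsilon\le\frac12$. Now let $v=\widehat{\mathcal T}_{\lambda,N}h-u_\lambda$. Subtracting the two optimality conditions gives

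$$\lambda^{-1}\|Pv\|_N^2+\|v\|_K^2=\lambda^{-1}\big(\langle Pv,e\rangle_\mu-\langle Pv,e\rangle_N\big)\le C\varepsilon R^{1/2}\|v\|_\lambda .$$

By (3.2), $\|v\|_\lambda\le C\varepsilon R^{1/2}$. Lemma 3.2 then gives $\|v\|_{L^2(D_0)}\le C\varepsilon$. ∎

*Proof of (ii).* Write $\lambda=\lambda_N$, $\tau=\max\{\lambda,N^{-1}\log^2N\}$ and $R=R(\tau)$. Fix $\epsilon\in(0,\frac14)$. Constants $C_\epsilon$ may depend on $\epsilon$, while constants $C$ do not.

**Choice of profiles.** Choose smooth functions $\phi,\tilde\phi$ with values in $[0,1]$ such that

- $\phi=1$ for $t\le(1-2\epsilon)\ell$, and $\phi=0$ for $t\ge(1-\epsilon)\ell$;
- $\tilde\phi=1$ for $t\le(1+\epsilon)\ell$, and $\tilde\phi=0$ for $t\ge(1+2\epsilon)\ell$.

Apply Proposition 3.4 with $\phi_\pm=\phi$. The resulting weights $c^\epsilon$ satisfy $(1-2\epsilon)c_\pm\le c_\pm^\epsilon\le c_\pm$. In particular, the amplitudes of $U=\mathcal T^{c^\epsilon}h$ satisfy $\|a_\pm\|_{L^2}\le C$.

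The function $z_R$ is supported in $\{t\le(1-\epsilon)\ell\}$, and $\|z_R\|_{L^2}\le C_\epsilon R^{1/2}$. Hence (3.7) and (3.1) give, for all $v\in\mathcal H_K$,

$$|\langle v,U_R\rangle_K|\le C_\epsilon\big(1+R^{3/2}\tau^{\eta/2}\big)\|v\|_\tau\le C_\epsilon\|v\|_\tau .$$

Now put $\tilde U=\tilde\phi(r/R,\theta)\,U$. The difference $\tilde U-U_R$ equals $[a(\tilde\phi-\phi)]_R$ plus a function of $\mathcal H_K$ norm at most $C_\epsilon$. Moreover $\int|\tilde\phi-\phi|^2dt\le4\epsilon\ell$. Lemma 3.3(i) and (3.3) therefore imply

$$|\langle v,\tilde U\rangle_K|\le\big(C\sqrt{\epsilon R}+C_\epsilon\big)\|v\|_\tau . \tag{3.10}$$

**The sample.** Since $N\tau\ge\log^2N$, (3.2) holds with probability tending to one. Let $\pi_N$ be the fraction of sample points in $\{t>(1+\epsilon)\ell\}$. If $\pi_N>\lambda$, then $\pi_N\ge\max\{\lambda,1/N\}$. By Markov's inequality and (3.1),

$$\mathbb P(\pi_N>\lambda)\le\frac{\tau^{1+\eta}}{\max\{\lambda,1/N\}}\longrightarrow0 .$$

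We work on the event where (3.2) holds and $\pi_N\le\lambda$. The residual $P\tilde U-h$ is bounded by $C_\epsilon$ and vanishes for $t\le(1+\epsilon)\ell$. Thus $\|P\tilde U-h\|_N^2\le C_\epsilon\lambda$.

**Comparison.** Let $v=\tilde U-\widehat{\mathcal T}_{\lambda,N}h$. For $\lambda>0$, put $J^2=\lambda^{-1}\|Pv\|_N^2+\|v\|_K^2$. The optimality condition of (2.1) gives

$$J^2=\lambda^{-1}\langle Pv,P\tilde U-h\rangle_N+\langle v,\tilde U\rangle_K\le C_\epsilon J+|\langle v,\tilde U\rangle_K| .$$

For $\lambda=0$, the function $\tilde U$ interpolates the data. Then $Pv$ vanishes on the sample, $v$ is orthogonal to the least-norm interpolant, and the same inequality holds with $J=\|v\|_K$.

In both cases (3.2) and $\tau\ge\lambda$ give $\|v\|_\tau\le CJ$. By (3.10), $\|v\|_\tau\le C\sqrt{\epsilon R}+C_\epsilon$, and Lemma 3.2 yields

$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T^{c^\epsilon}\|_{\mathcal F}\le C\sqrt\epsilon+C_\epsilon R^{-1/2}.$$

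Let $N\to\infty$ and then $\epsilon\to0$, using the continuity in Proposition 2.3. ∎

**Remark 3.6.** Part (i) covers $\lambda=N^{-\alpha}$ for all $\alpha\in(0,1)$, which includes the range $\alpha<\frac12$ used in [12]. The choice $\lambda=(\log N/N)^{(p+2)/(p+3)}$ gives the rate $(\log N/N)^{1/(2p+6)}$. Changing $\mu$ on a bounded set does not change the limit, as long as its densities remain positive and continuous.

## 4. Applications to obstacle scattering

### 4.1. Dependence on the sampling measure

Let $\kappa=0$, and let $G^\ell$ be the Schwartz kernel of $f\mapsto\mathcal T^\ell(f,0)$ on $D_0\times D_0$. By Theorem 3.5, this is the Green's function that is learned.

**Theorem 4.1 (Identifiability and reciprocity).** *Let $\ell,\ell'$ be positive continuous functions on $\mathbb S$.*

*(i) $G^\ell$ is real, and $G^\ell(x,y)=G^{1/\ell}(y,x)$.*

*(ii) If $\mathcal O\ne\emptyset$, then $G^\ell=G^{\ell'}$ if and only if $\ell'/\ell$ is constant. In particular, $G^\ell$ is symmetric if and only if $\ell$ is constant.*

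*(iii) If $\mathcal O=\emptyset$, the same statements hold with "even" in place of "constant".*

*Proof.* (i) By continuity we may assume that $\ell$ is smooth. Complex conjugation maps the amplitudes $(a_+,a_-)$ to $(\bar a_-,\bar a_+)$ and preserves the energy. Uniqueness of the minimizer shows that $G^\ell$ is real.

Let $a$ and $a'$ be the amplitudes of $\mathcal T^\ell(f,0)$ and $\mathcal T^{1/\ell}(f',0)$. By (2.3) and unitarity,

$$\langle a_+,a_+'\rangle=\langle\ell a_+,\ell^{-1}a_+'\rangle=\langle S(\ell a_-),S(\ell^{-1}a_-')\rangle=\langle a_-,a_-'\rangle .$$

By (S3), the two operators are adjoint to each other.

(ii) and (iii). By (S3),

$$\int f\,\overline{Zb}=-2i\omega\langle F(f,0),Sb\rangle,\qquad f\in C_c^\infty(D_0),\ b\in L^2(\mathbb S).$$

Since $Z$ is injective, the functions $F(f,0)$ are dense in $L^2(\mathbb S)$. By (2.4), so are the incoming amplitudes of $\mathcal T^\ell(f,0)$.

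Suppose that $G^\ell=G^{\ell'}$. Injectivity of $Z$ shows that the two operators produce the same amplitudes. Then (2.3) and density give $\ell^{-1}S\ell=\ell'^{-1}S\ell'$, which says that $q=\ell'/\ell$ commutes with $S$. Conversely, if $q$ commutes with $S$, the two conditions (2.3) are equivalent.

By (S2), $qS-Sq$ is the sum of the operator

$$b\mapsto e^{-i\pi(d-1)/2}\big(q(\theta)-q(-\theta)\big)\,b(-\theta)$$

and the compact operator with kernel $(q(\theta)-q(\theta'))A(\theta,\theta')$. The first operator is compact only if it is zero. Hence $q$ commutes with $S$ exactly when $q$ is even and this kernel vanishes.

If $\mathcal O=\emptyset$, then $A=0$. If $\mathcal O\neq\emptyset$, then $A\not\equiv0$: otherwise $\mathcal T^{\rm out}(0,v_\theta)$ would vanish in $D$ by (S1) and unique continuation, although its trace has modulus one. Being analytic on the connected manifold $\mathbb S\times\mathbb S$, the function $A$ is then nonzero on a dense set, so $q$ is constant.

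The statements on symmetry follow from (i) by taking $\ell'=1/\ell$. ∎

Thus two Gaussian sampling densities with non-proportional covariances lead to different solution operators around every nonempty obstacle.

### 4.2. Isotropic sampling and the outgoing operator

**Corollary 4.2.** *In Theorem 3.5, let $\ell$ be constant and put $\vartheta=w_-^\gamma/(w_+^\gamma+w_-^\gamma)$. Then the limit is*

$$\mathcal T^c=\vartheta\,\mathcal T^{\rm out}+(1-\vartheta)\,\mathcal T^{\rm in}.$$

*If $w_+\ne w_-$, define*

$$\psi_i^\sharp=\operatorname{Re}\psi_i+\frac{\sqrt{-1}}{2\vartheta-1}\operatorname{Im}\psi_i,\qquad \widehat{\mathcal T}^\sharp_{\lambda,N}h=\sum_{i=1}^Nh(X_i)\,\psi_i^\sharp .$$

*Then both parts of Theorem 3.5 hold for $\|\widehat{\mathcal T}^\sharp_{\lambda,N}-\mathcal T^{\rm out}\|_{\mathcal F}$.*

*Proof.* For constant weights, (2.4) reads $\mathcal T^c=\mathcal T^{\rm out}-(1-\vartheta)ZS^*F$. The first claim follows from (2.2).

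The operator with basis $(\overline{\psi_i})$ is $h\mapsto\overline{\widehat{\mathcal T}_{\lambda,N}\bar h}$. It approximates $\vartheta\mathcal T^{\rm in}+(1-\vartheta)\mathcal T^{\rm out}$ with the same error. Since

$$\psi_i^\sharp=\frac{\vartheta\psi_i-(1-\vartheta)\overline{\psi_i}}{2\vartheta-1},$$

the incoming parts cancel, and the outgoing part has coefficient $(\vartheta^2-(1-\vartheta)^2)/(2\vartheta-1)=1$. ∎

For $\kappa=0$ we have $\vartheta=\frac12$. In $\mathbb R^3$ without an obstacle, the learned Green's function is then $\cos(\omega|x-y|)/(4\pi|x-y|)$.

For the Matérn kernel $W(s)=(1+\sigma^2s)^m$ with $\kappa=\omega$, the incoming fraction is

$$1-\vartheta=\frac1{1+(1+4\sigma^2\omega^2)^{m\gamma}} .$$

Modulation alone therefore leaves a reflection, whatever the sample size. Rescaling the imaginary part of the basis removes it, with a factor that does not depend on the obstacle.

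### 4.3. Comparison with the Gaussian kernel

The experiments in [12], which are posed on bounded domains, use the Gaussian kernel. In this subsection we drop Assumptions 2.1 and 2.2. We take $K(x,y)=\Phi(x-y)$, where $\widehat\Phi$ is positive and continuous and $\int e^{T|\xi|}\widehat\Phi\,d\xi<\infty$ for all $T$. Gaussian kernels of every bandwidth qualify. The elements of $\mathcal H_K$ are entire, and

$$\sup_{z\in\mathbb C^d,\ |z|\le T}|u(z)|\le C_T\|u\|_K. \tag{4.1}$$

The field scattered by a sound-soft obstacle from the incident wave $v_\theta$ solves (1.1) with $h=(0,-v_\theta)$.

**Theorem 4.3 (Extinction of the total field).** *Suppose that $\mathcal O\neq\emptyset$ and that $\omega^2$ is not a Dirichlet eigenvalue of $-\Delta$ in $\mathcal O$. Let $\lambda_N\ge0$ tend to zero. Almost surely, for every $T>0$ and $0<s<1/(d+2)$,*

$$\sup_{\theta\in\mathbb S}\ \sup_{|x|\le T}\big|v_\theta(x)+\widehat{\mathcal T}_{\lambda_N,N}(0,-v_\theta)(x)\big|=O\big((\lambda_N+N^{-2})^s\big).$$

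So the estimator returns the continuation of the solution of the *interior* problem, although the equation is sampled only outside the obstacle. The proof uses two lemmas. The first adapts an averaging argument of Borwein and Erdélyi [5].

**Lemma 4.4.** *For any distinct $X_1,\dots,X_N\in\overline D$ and any $\theta\in\mathbb S$, there is $u\in\mathcal H_K$ with $Pu(X_j)=Pv_\theta(X_j)$ for all $j$ and $\|u\|_K^2\le CN$. The constant depends only on $d$, $\omega$ and $\Phi$.*

*Proof.* For $\alpha\in\mathbb C^N$, put $\sigma(\xi)=\sum_j\alpha_jP(e^{i\xi\cdot x})(X_j)$. The functional $u\mapsto\sum_j\alpha_jPu(X_j)$ has squared norm $(2\pi)^{-d}\int|\sigma|^2\widehat\Phi$. By duality, it suffices to show that

$$|\sigma(\omega\theta)|^2\le CN\int|\sigma|^2\,\widehat\Phi\,d\xi .$$

The function $\sigma$ lies in the span $V$ of the products of $1,\xi_1,\dots,\xi_d,|\xi|^2$ with the exponentials $e^{i\xi\cdot X_j}$. This space is translation invariant and has dimension at most $(d+2)N$.

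The sum of the squared moduli of an $L^2(B_1)$-orthonormal basis of $V$ has integral $\dim V$ over $B_1$. Hence some $\xi_0\in B_1$ satisfies

$$|y(\xi_0)|^2\le\frac{\dim V}{|B_1|}\int_{B_1}|y|^2\qquad\text{for all }y\in V.$$

Apply this to $y=\sigma(\cdot+\omega\theta-\xi_0)$, and use that $\widehat\Phi$ is bounded below on $B_{\omega+2}$. ∎

The second lemma is a classical form of propagation of smallness. Its proof is in the supplement.

**Lemma 4.5.** *Let $y_\tau$, $0<\tau<1$, be entire functions with $\sup_{|z|\le T}|y_\tau|\le C_T\tau^{-1/2}$ for every $T$. Suppose that $\|y_\tau\|_{L^2(B')}\le C\tau^s$ for a real ball $B'$ and some $s>0$. Then $\sup_{B_T}|y_\tau|=O(\tau^{s'})$ for all $T$ and all $s'<s$.*

*Proof of Theorem 4.3.* Put $\lambda=\lambda_N$, $\tau=\max\{\lambda,N^{-2}\}$, $\hat u=\widehat{\mathcal T}_{\lambda,N}(0,v_\theta)$ and $y=\hat u-v_\theta$. Note that $(0,v_\theta)=Pv_\theta$. We claim that for large $N$, uniformly in $\theta$ and in the sample,

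$$\|Py\|_N^2+\tau\|\hat u\|_K^2\le C\tau^{2/(d+2)}. \tag{4.2}$$

If $\lambda<N^{-2}$, comparison with the interpolant of Lemma 4.4 gives $\|\hat u\|_K^2\le CN$ and $\|Py\|_N^2\le C\lambda N$. The left side of (4.2) is then at most $C\tau N=C\tau^{1/2}$, which suffices because $d\ge2$.

If $\lambda\ge N^{-2}$, compare with $u=v_\theta\,\chi_0(x/R)$, where $\widehat{\chi_0}\in C_c^\infty$ and $\chi_0(0)=1$. For $R\ge1$ we have $\sup|P(u-v_\theta)|\le C/R$ and $\|u\|_K^2\le CR^d$. The choice $R=\lambda^{-1/(d+2)}$ gives (4.2).

Next fix a ball $B'$ with closure in $D$. Let $\mathcal E=H^{2d}(B')\times H^{2d}(\partial D)$, with elements extended by zero. The Gagliardo–Nirenberg inequality gives

$$\sup|e|^2\le C\|e\|_\mu^{3/2}\|e\|_{\mathcal E}^{1/2}\le C\tau^{-1/4}|||e|||^2 .$$

So Lemma 3.1 applies with $\Lambda=CN^{1/2}$ and $\varepsilon=\frac12$. By the Borel–Cantelli lemma, its conclusion almost surely holds for all large $N$. Apply it to the restriction of $Py$ to $B'\cup\partial D$, whose $\mathcal E$ norm is at most $C(1+\|\hat u\|_K)$. With (4.2), we obtain

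$$\|\mathcal Ly\|_{L^2(B')}+\|y\|_{L^2(\partial D)}\le C\tau^{1/(d+2)} .$$

By (4.1) and (4.2), both $y$ and $\mathcal Ly$ satisfy the growth hypothesis of Lemma 4.5. Hence $\|\mathcal Ly\|_{L^2(\mathcal O)}=O(\tau^s)$ for every $s<1/(d+2)$.

Since $\omega^2$ is not an eigenvalue, duality with the $H^2$ estimate for the interior Dirichlet problem gives

$$\|y\|_{L^2(\mathcal O)}\le C\big(\|\mathcal Ly\|_{L^2(\mathcal O)}+\|y\|_{L^2(\partial\mathcal O)}\big)=O(\tau^s).$$

A second application of Lemma 4.5, now to $y$ and a ball inside $\mathcal O$, completes the proof. ∎

## 5. Conclusions

On an exterior domain, kernel learning of the Helmholtz solution operator imposes a condition at infinity that the user never specifies. For radial kernels of finite smoothness, this condition is $\ell a_++S(\ell a_-)=0$. It is fixed by the obstacle and by the tails of the sampling measure, so these tails are part of the model being solved. Knowing the condition exactly allows it to be corrected to Sommerfeld's. With the Gaussian kernel, analyticity carries the equation into the obstacle, and the computed total field vanishes in the limit.

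We do not claim that the rate in Theorem 3.5(i) is optimal, and we have not tested the corrected basis numerically. Polynomial tails with $N\lambda\lesssim\log N$ are not covered, nor are domains with unbounded boundary, such as waveguides.

## Supplement: proofs of the auxiliary lemmas

*Proof of Lemma 3.1.* We use the following inequality [15, Theorem 7.7.1]. Let $Y_j$ be independent, centered and self-adjoint, with $\|Y_j\|\le\Lambda$ and $\sum_j\mathbb EY_j^2\preceq V$. Then for $u\ge\|V\|^{1/2}+\Lambda/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jY_j\Big)>u\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+\Lambda u/3}\Big).$$

It extends to separable Hilbert spaces by finite-dimensional compression.

Equip $\mathcal E$ with the norm $|||\cdot|||$, and let $k_x$ represent evaluation at $x$, so that $|||k_x|||^2\le\Lambda$. The operator $\Gamma=\mathbb E\,k_X\otimes k_X$ satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\Lambda$. Put $Y_j=k_{X_j}\otimes k_{X_j}-\Gamma$. Then $\|Y_j\|\le\Lambda$ and $\mathbb EY_j^2\preceq\Lambda\Gamma$.

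Take $V=N\Lambda(\Gamma+\Pi)$, where $\Pi$ is an orthogonal projection of rank one. Then $N\Lambda\le\|V\|\le2N\Lambda$ and $\operatorname{tr}V/\|V\|\le\Lambda+1$. We may assume $N\varepsilon^2\ge5\Lambda$, since otherwise the claim is void, and then $u=N\varepsilon$ is admissible. Applying the inequality to $\pm Y_j$ gives $\|N^{-1}\sum_jY_j\|\le\varepsilon$ with the stated probability. This is the first assertion. The second follows by taking $e'=e$. ∎

*Proof of Lemma 4.5.* Enlarge $T$ so that $B'\subset B_T$. Let $\pi_n$ be the Taylor polynomial of $y_\tau$ of degree $n$. By Cauchy's estimates, for every $L>0$,

$$\sup_{B_T}|y_\tau-\pi_n|\le C_L\tau^{-1/2}e^{-Ln}.$$

Expanding in tensor Legendre polynomials on a cube inside $B'$ shows that

$$\sup_{B_T}|\pi_n|\le e^{C_1(n+1)}\|\pi_n\|_{L^2(B')},$$

where $C_1$ depends only on $d$, $B'$ and $T$. For $\epsilon>0$, take $n=\lceil\epsilon\log(1/\tau)\rceil$ and $L=(s+\frac12)/\epsilon$. Then $\|\pi_n\|_{L^2(B')}\le C_\epsilon\tau^s$, and so $\sup_{B_T}|y_\tau|\le C_\epsilon\tau^{s-C_1\epsilon}$. ∎
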